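# A Sharp Threshold for Predicting a Noisy Sum of Periodic Components at All Resolutions

Claude

*Autonomous unpublished manuscript*

## Abstract

A time series may have structure at many resolutions at once. Yang and Ding showed how to predict asymptotically as well as the best one of $R$ resolutions. We determine how well any algorithm can use all of them together, when the series is a sum of arbitrary sequences of periods $1,\dots,R$ plus Gaussian white noise of variance $\sigma^2$. This model has about $(3/\pi^2)R^2$ parameters, but the threshold for bounded prediction error lies at $R^2$ observations.

We first prove a lower bound from the local density of Farey fractions, and then show that its exponent is exact. With $n\sim\alpha R^2$ observations, $\alpha>3/\pi^2$, and unrestricted amplitudes, the minimax one-step error is $\sigma^2R^{\psi(\alpha)+o(1)}$. The exponent is given by a variational formula and is positive exactly when $\alpha<1$. It is asymptotic to $\frac49(1-\alpha)^3$ as $\alpha\uparrow1$, and its integral over $(3/\pi^2,1)$ is $3/\pi^2$. Finally, we show that the threshold is unchanged under any amplitude bound that tends to infinity, however slowly.

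## 1. Introduction

Data recorded over a long time often contain several cycles, each of which is easy to see at its own sampling rate. Yang and Ding [14] proposed to run one predictor at each resolution $r=1,\dots,R$ and to combine the results by exponential weighting. Their Theorem 2 states that, for fixed $R$ and under stationarity and moment conditions, the combination is asymptotically no worse than the best single resolution. Their first experiment has two active scales: it adds oscillators of periods 50 and 5 to Gaussian noise, and takes the noise variance as the target error.

This suggests a stronger goal, namely to predict well when all $R$ resolutions are active together. In this work we find the limit on any such improvement, in the model that extends that experiment to arbitrary periodic components. Without noise, $\Phi\sim(3/\pi^2)R^2$ observations determine the whole future. We show that with noise and unrestricted amplitudes, every predictor has polynomially large worst-case error until the sample is about $\pi^2/3$ times longer. We also find the exponent. The bounds cover pattern matching, exponential weighting and every other algorithm. They concern growing $R$, so they do not contradict the statements of [14].

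**Related Work**: Sums of periodic sequences are represented by Farey frequencies in [13], and the data length needed to identify integer periods is studied in [10]. The inequality of Montgomery and Vaughan [7] controls the Gram matrix of these frequencies when $n>R^2$. Below that scale it gives only a constant lower bound on the prediction error (Remark 1). Moitra [6] proved a sharp threshold for the condition number over all frequency sets with a given separation. Ramaré [8] and Boca and Radziwiłł [2] studied the Farey matrix itself for $n\sim\alpha R^2$, and the latter proved that its eigenvalues have a limiting distribution. These results do not give the prediction error, which is a ratio of determinants and is sensitive to very small eigenvalues.

Our problem is equivalent to minimizing the norm of a polynomial with prescribed zeros, a type of question studied by Totik and Varjú [12]. At $n=\Phi$ the polynomial is a product of cyclotomic polynomials, whose size was studied by Amoroso [1]. To our knowledge, the growth exponent for $3/\pi^2<\alpha<1$ was not known.

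The first step of our lower bound adapts Soundararajan's proof [9] of the Erdős–Turán inequality [4]. The count of nearby fractions is standard (compare [3]), as are the truncation arguments for obstacle problems [5]. The new step is to add the contributions of all rationals and show that, integrated over the sample size, they exhaust a determinant bound. This forces the lower bound to be sharp.

**Notation**: We write $e(\theta)=e^{2\pi i\theta}$ and $\alpha_0=3/\pi^2$. Let $\varphi$ be Euler's function, $\Phi(x)=\sum_{1\le q\le x}\varphi(q)$, and $\Phi=\Phi(R)=\alpha_0R^2+O(R\log R)$. Let $\mathcal F\subset\mathbb R/\mathbb Z$ be the set of fractions with denominator at most $R$. It has $\Phi$ points, at mutual distances at least $R^{-2}$. For a polynomial $P$, let $\|P\|^2=\int_0^1|P(e(\theta))|^2d\theta$. We say that $P$ vanishes on $Z\subset\mathcal F$ if $P(e(\theta))=0$ for all $\theta\in Z$. Positive constants $c,C$ may change from line to line.

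## 2. Prediction for a Sum of Resolutions

Suppose that the data are generated by
$$x_t=s_t+\varepsilon_t,\qquad s_t=\sum_{r=1}^R s^{(r)}_t .$$
We make the following assumptions.

(A1) Each $s^{(r)}$ is an unknown real sequence with $s^{(r)}_{t+r}=s^{(r)}_t$.

Thus the $r$th component is constant when sampled at resolution $r$. Equivalently, $s_t=\sum_{\theta\in\mathcal F}c_\theta e(t\theta)$ with $c_{-\theta}=\overline{c_\theta}$.

(A2) The noises $\varepsilon_t$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$.

Normality is used only to bound the error of nonlinear predictors from below.

The minimax one-step prediction error is
$$L_n=\inf_{\hat x_{n+1}}\ \sup_s\ E(\hat x_{n+1}-x_{n+1})^2,$$
where the infimum is over all predictors based on $x_1,\dots,x_n$. We take $\sigma=1$ in all proofs. Let $v_j=(e(j\theta))_{\theta\in\mathcal F}$ and $H_n=\sum_{j=1}^nv_jv_j^*$. By the Vandermonde determinant, $H_n$ is invertible for $n\ge\Phi$.

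> **Algorithm 1: Least Squares over All Resolutions**
>
> **Input:** data $x_1,\dots,x_n$ with $n\ge\Phi$. **Output:** predictor $\hat x_{n+1}$.
>
> 1. Compute $a_j=v_j^*H_n^{-1}v_0$ for $j=1,\dots,n$.
> 2. Let $\hat x_{n+1}=\sum_{j=1}^na_jx_{n+1-j}$.

The following reduction is standard.

**Lemma 1.** *Assume (A1)–(A2). If $n<\Phi$, then $L_n=\infty$. If $n\ge\Phi$, then Algorithm 1 is minimax and*
$$\frac{L_n}{\sigma^2}=\min_P\|P\|^2=1+v_0^*H_n^{-1}v_0=\frac{\det H_{n+1}}{\det H_n},\tag{1}$$
*where $P$ ranges over polynomials of degree at most $n$ that vanish on $\mathcal F$ and have $P(0)=1$.*

*Proof.* The predictor $\sum a_jx_{n+1-j}$ is unbiased for all signals exactly when $P(z)=1-\sum a_jz^j$ vanishes on $\mathcal F$. Its error is then $\|P\|^2$. If $n<\Phi$ there is no such $P$, so some signal vanishes at $1,\dots,n$ but not at $n+1$. Its multiples give $L_n=\infty$.

For $n\ge\Phi$, Algorithm 1 uses the shortest solution of $\sum a_jv_j=v_0$. This solution is real because $\mathcal F=-\mathcal F$, and its squared length is $v_0^*H_n^{-1}v_0$. It gives the least squares predictor in a Gaussian linear model. That predictor has constant risk, equal to the limit of the Bayes risks under centered Gaussian priors whose variance tends to infinity. It is therefore minimax.

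Finally, $\operatorname{diag}(e(\theta))$ conjugates $H_n+v_0v_0^*$ to $H_{n+1}$, which gives the last equality. ∎

**Remark 1.** For frequencies at mutual distances at least $\delta$, the eigenvalues of the Gram matrix lie in $[n-\delta^{-1},n+\delta^{-1}]$ by [7]. Hence
$$1+\frac{\Phi}{n+R^2}\le\frac{L_n}{\sigma^2}\le1+\frac{\Phi}{n-R^2},\tag{2}$$
where the upper bound requires $n>R^2$. In particular, $L_n\to\sigma^2$ if and only if $n/R^2\to\infty$. It remains to understand the range between $\Phi$ and $R^2$.

## 3. A Lower Bound from Nearby Resolutions

Frequencies of different resolutions crowd together near each rational number. After rescaling, their density there is
$$\rho(x)=\Phi(|x|)/x^2,\qquad\text{with }\rho(x)=0\text{ for }|x|<1 .$$
We have $\rho(x)=x^{-2}$ for $1\le|x|<2$. For $|x|\ge2$ we have $\rho(x)\le1/2$, since $\Phi(m)\le1+m(m-1)/2$. Thus $\rho$ has maximum $1$, while its limit at infinity is $\alpha_0$.

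On the real line, let
$$\Lambda G(x)=\frac1{\pi^2}\,\mathrm{p.v.}\!\int\frac{G(x)-G(y)}{(x-y)^2}\,dy .$$
This operator multiplies the Fourier transform $\int G(x)e(-x\xi)\,dx$ by $2|\xi|$. On $\mathbb R/\mathbb Z$, we let $\Lambda$ multiply the $k$th Fourier coefficient by $2|k|$. Call $G\in C_c^\infty(\mathbb R)$ *admissible* if $G\ge0$ and $\Lambda G\le1$. Define
$$\gamma_G(\alpha)=\frac{12}{\pi^2}\int G(x)(\rho(x)-\alpha)\,dx,\qquad \psi(\alpha)=\sup_{G\text{ admissible}}\gamma_G(\alpha).\tag{3}$$

**Theorem 1.** *Fix $\alpha>0$ and an admissible $G$ supported in $(-T,T)$, where $T\ge1$. Let $1\le Q_1\le Q_2\le R/(2T)$. Let $Z$ consist of the points of $\mathcal F$ that lie in one of the windows*
$$|\theta-a/q|<T/(qR),\qquad \gcd(a,q)=1,\quad Q_1\le q\le Q_2 .$$
*If $P$ has degree at most $\alpha R^2$, vanishes on $Z$, and has $P(0)=1$, then*
$$\|P\|^2\ge c\,(Q_2/Q_1)^{\gamma_G(\alpha)},$$
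*where $c>0$ depends only on $G,T,\alpha$.*

*Proof.* Let $n=\lfloor\alpha R^2\rfloor$.

*Step 1: zeros force a large norm.* Let $g\ge0$ be smooth on $\mathbb R/\mathbb Z$ with $\Lambda g\le1$. Then $p=1-\Lambda g$ is a probability density. For $b=re(-\tau)$ with $0\le r\le1$, we have in $L^2$
$$\log|1-be(\theta)|=-\sum_{k\ne0}\frac{r^{|k|}e(k(\theta-\tau))}{2|k|}.$$
Consequently
$$\int p(\theta)\log|1-be(\theta)|\,d\theta=\sum_{k\in\mathbb Z}\hat g(k)r^{|k|}e(k\tau)-\int g .$$
The sum is the Poisson integral of $g$. It is nonnegative, and equals $g(\tau)$ when $r=1$. If $|b|>1$, then $|1-bz|\ge|1-z/\bar b|$ on the unit circle, so the integral on the left is again at least $-\int g$.

Write $P(z)=\prod_{j=1}^n(1-b_jz)$, allowing $b_j=0$. Summing over the factors gives
$$\int p\log|P|\ge\sum_{\theta\in Z}g(\theta)-n\int g .$$
By Jensen's inequality, $\int p\log(|P|^2/p)\le\log\|P\|^2$ and $\int p\log p\le\log\int p^2$. By Parseval's identity, $\int p^2=1+\pi^{-2}\int (g')^2$. Therefore
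$$\log\|P\|^2\ge2\Big(\sum_{\theta\in Z}g(\theta)-n\int g\Big)-\log\Big(1+\frac{\|g'\|_\infty^2}{\pi^2}\Big).\tag{4}$$

*Step 2: counting near one rational.* For reduced $a/q$ with $q\le R$, we claim that
$$\sum_{a'/q'}G\Big(qR\Big(\frac{a'}{q'}-\frac aq\Big)\Big)=\frac Rq\int G\rho+O(1),\tag{5}$$
where the sum is over reduced fractions on the line with $1\le q'\le R$.

Put $m=a'q-aq'$. The argument of $G$ is $mR/q'$, so only $|m|<T$ matters. The case $m=0$ contributes $G(0)$. Fix $m>0$ and integers with $a_1q-aq_1=1$. The solutions are $(a',q')=m(a_1,q_1)+j(a,q)$ with $j\in\mathbb Z$, and such a pair is coprime exactly when $\gcd(j,m)=1$. Thus $q'$ runs through $\varphi(m)$ residue classes modulo $mq$.

The function $y\mapsto G(mR/y)$ has total variation $O(1)$. So this $m$ contributes
$$\frac{\varphi(m)}{mq}\int_0^RG(mR/y)\,dy+O(1)=\frac Rq\,\varphi(m)\int_m^\infty\frac{G(x)}{x^2}\,dx+O(1).$$
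Negative $m$ are treated symmetrically, and summing proves (5).

*Step 3: adding over rationals.* Define the periodic function
$$g(\theta)=\sum_{Q_1\le q\le Q_2}\ \sum_{\gcd(a,q)=1}\frac1{qR}\,G\big(qR(\theta-a/q)\big).$$
The windows are disjoint, because $T/(qR)+T/(q'R)\le1/(qq')$. Hence $\|g'\|_\infty\le\|G'\|_\infty$.

Comparing Fourier coefficients gives $\Lambda g(\theta)=\sum(\Lambda G)(qR(\theta-a/q))$, where the series converges since $\Lambda G(x)=O(x^{-2})$. The integral formula for $\Lambda$ shows that $\Lambda G\le0$ outside $(-T,T)$. At most one term is therefore positive, and $\Lambda g\le1$.

The function $g$ vanishes on $\mathcal F\setminus Z$. By (5),
$$\sum_{\theta\in Z}g(\theta)-n\int g\ge\sum_{Q_1\le q\le Q_2}\varphi(q)\Big(\frac1{q^2}\int G(\rho-\alpha)-\frac C{qR}\Big).$$
The error terms add up to $O(1)$, and $\sum_{q\le Q}\varphi(q)/q^2=(6/\pi^2)\log Q+O(1)$. Substituting in (4) proves the theorem. ∎

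**Remark 2.** Taking $Q_1=1$ and $Q_2=R/(2T)$, and using Lemma 1, we obtain
$$\liminf_{R\to\infty}\frac{\log(L_{\lfloor\alpha R^2\rfloor}/\sigma^2)}{\log R}\ge\psi(\alpha).\tag{6}$$
A rational with denominator $q$ adds only $O(q^{-2})$ to the logarithm of the bound. The power of $R$ comes from the divergence of $\sum\varphi(q)/q^2$.

## 4. The Exact Exponent of the Prediction Error

The question is whether (6) accounts for all of the difficulty. The next theorem shows that it does. Its proof is in the Appendix.

**Theorem 2.** *Assume (A1)–(A2). The function $\psi$ in (3) is finite, convex and nonincreasing on $(3/\pi^2,\infty)$, and the following hold.*

*(i) If $R\to\infty$ and $n/R^2\to\alpha\in(3/\pi^2,\infty)$, then*
$$L_n=\sigma^2R^{\psi(\alpha)+o(1)}.$$

*(ii) $\displaystyle\int_{3/\pi^2}^1\psi(\alpha)\,d\alpha=\frac3{\pi^2}$.*

*(iii) For $\alpha\ge1$ we have $\psi(\alpha)=0$. For $3/\pi^2<\alpha<1$ we have $\psi(\alpha)\ge\frac49(1-\alpha)^3$, and the ratio of the two sides tends to $1$ as $\alpha\uparrow1$.*

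**Remark 3.** Together with (2), the theorem shows that the minimax error is bounded for $\alpha>1$ and grows polynomially for $3/\pi^2<\alpha<1$. The exponent is small near the threshold. By (ii), however, its average over this range is $3/(\pi^2-3)\approx0.44$.

**Remark 4.** Part (i) also gives the least squared norm of a polynomial of degree at most $\alpha R^2$, with constant term $1$, that vanishes at all roots of unity of order at most $R$. For the large sieve matrix of [2, 8], under the conditions of (i), we get
$$\log\det(H_n/n)=-\Big(\int_\alpha^\infty\psi+o(1)\Big)R^2\log R .$$
Indeed, for $\alpha>1$ the left side is $O(R^2)$ by Remark 1. For $\alpha\le1$, sum the logarithm of (1) up to $2R^2$ and use the locally uniform convergence proved in Section A.4.

## 5. Signals of Bounded Amplitude

Theorem 2 allows arbitrarily large signals, but the threshold does not depend on this freedom. Let $L_n(B)$ be the minimax error when the signal must also satisfy $\sup_t|s_t|\le B\sigma$.

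**Theorem 3.** *Assume (A1)–(A2). Fix $3/\pi^2<\alpha<1$ and $0<\gamma<\psi(\alpha)$. There is $c=c(\alpha,\gamma)>0$ such that, for all $R$, all $n\le\alpha R^2$ and all $B\ge3$,*
$$L_n(B)\ge c\,\sigma^2\min\{R,\log B\}^{\gamma}.$$

*Proof.* Since $L_n(B)\ge1$, we may assume that $\min\{R,\log B\}$ is large. Choose an admissible $G$ with $\gamma_G(\alpha)>\gamma$, supported in $(-T,T)$ for an integer $T$. Put $U=300T/\alpha$. Let $K$ be the largest integer with $K\le R$ and $(6UK)^{12TK}\le B$. Then
$$K\ge c\min\{R,\log B/\log\log B\}\ge U.$$
Let $Z$ be the set in Theorem 1 with $Q_1=R/K$ and $Q_2=R/U$.

*Step 1: a polynomial that nearly vanishes.* Give the real signals the Hilbert norm
$$|s|_*^2=\sum_{t=1}^ns_t^2+(R/B)^2\sum_\theta|c_\theta|^2 .$$
Let $V$ be the norm of the functional $s\mapsto s_{n+1}$, attained at a unit vector $s$. Since $\Phi\le R^2$, Cauchy's inequality gives $\sup_t|s_t|\le B$. The densities $p_\pm$ of the data under $\pm s$ are Gaussian with means at distance at most $2$. Averaging the two risks gives
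$$L_n(B)\ge1+V^2\int\min(p_+,p_-)\ge c(1+V^2).$$

The Riesz representation of the functional reads
$$s_{n+1}=\sum_{j=1}^na_js_{n+1-j}+\sum_\theta d_\theta c_\theta,\qquad \sum a_j^2+(B/R)^2\sum|d_\theta|^2=V^2 .$$
It extends to complex signals by linearity. Applying it to $s_t=e(t\theta)$ shows that $P=1-\sum a_jz^j$ satisfies $|P(e(-\theta))|=|d_\theta|$. Thus
$$\|P\|^2+(B/R)^2\sum_{\theta\in\mathcal F}|P(e(\theta))|^2=1+V^2.\tag{7}$$

*Step 2: $Z$ is sparse.* The enlarged windows $|\theta-a/q|<U/(2qR)$ are still disjoint, and have length at most $\Delta=UK/R^2$. An original window holds at most $3TR/q$ points of $\mathcal F$, which is $3TR^2/U$ times the length of its enlargement. If a window comes within $\Delta$ of a given point, then its enlargement lies within $2\Delta$ of that point. So at most $k=12TK$ points of $Z$ lie within $\Delta$ of any point.

Put $j=\lceil4/\Delta\rceil$, so that $4\le j\le5/\Delta$. Greedy coloring splits $Z$ into $k$ classes, each with mutual distances at least $4/j$.

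*Step 3: interpolation on $Z$.* Let $D_j(z)=\big((1+z+\dots+z^{j-1})/j\big)^2$. For $|\theta|\le1/2$ it satisfies $|D_j(e(\theta))|\le\min\{1,(2j\theta)^{-2}\}$. Also $\int_0^1|D_j(e(\theta))|\,d\theta=1/j$.

Fix $\theta_0\in Z$ and one class. At most one point $\theta_1\ne\theta_0$ of the class is at distance less than $2/j$ from $\theta_0$. Remove it and add $\theta_0$, obtaining a set $Y$ with mutual distances at least $2/j$. The matrix $(D_j(e(\theta-\theta')))_{\theta,\theta'\in Y}$ has unit diagonal and off-diagonal absolute row sums at most $\pi^2/48<1/2$. Hence some combination of the polynomials $D_j(ze(-\theta'))$, with coefficients of modulus at most $2$, equals $1$ at $\theta_0$ and vanishes on the rest of $Y$. Its modulus on the circle is at most $6$.

If $\theta_1$ exists, multiply by
$$\frac{z^m-e(m\theta_1)}{e(m\theta_0)-e(m\theta_1)},\qquad m=\lfloor j/4\rfloor .$$
The denominator has modulus at least $4m/R^2$. In either case the result has degree at most $3j$ and modulus at most $24R^2/j\le6UK$.

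Multiply these polynomials over the $k$ classes, and then by $ze(-\theta_0)D_{kj}(ze(-\theta_0))$. The product $S_{\theta_0}$ equals $1$ at $\theta_0$, and vanishes on the rest of $Z$ and at $z=0$. Its degree is at most $5kj\le\alpha R^2$, and
$$|S_{\theta_0}(e(\tau))|\le B\,|D_{kj}(e(\tau-\theta_0))|.$$

Let $S=\sum_{\theta\in Z}P(e(\theta))S_\theta$. Since $kj\ge cR^2$, the spacing of $\mathcal F$ gives $\sum_\theta|D_{kj}(e(\tau-\theta))|\le C$ for every $\tau$. Cauchy's inequality and integration now give
$$\|S\|^2\le C(B/R)^2\sum_{\theta\in Z}|P(e(\theta))|^2 .$$
By (7), $\|P-S\|^2\le C(1+V^2)$. Theorem 1 applies to $P-S$, so $1+V^2\ge cK^{\gamma_G(\alpha)}$. This proves the claim, because $\gamma_G(\alpha)>\gamma$. ∎

**Remark 5.** Let $R$ and $B$ tend to infinity at any relative speed, with $n\sim\alpha R^2$. Then $L_n(B)/\sigma^2$ diverges if $\alpha<1$, by Theorem 3. It stays bounded if $\alpha>1$, by (2).

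## 6. Conclusion

For a sum of periodic components at all resolutions up to $R$ in Gaussian noise, the threshold for bounded minimax error is set by the peak density of the frequencies. The number of parameters reflects only their average density. For unrestricted amplitudes, we found the exact exponent of the error between these two sample sizes. Two questions remain open. At $n=R^2$ we prove only $L_n=\sigma^2R^{o(1)}$, and do not decide whether the error is bounded. For bounded signals, we do not prove an upper bound matching Theorem 3.

## Appendix A. Proof of Theorem 2

By (3), $\psi$ is nonnegative, convex and nonincreasing. It vanishes on $[1,\infty)$ because $\rho\le1$.

### A.1 An Upper Bound Summed over the Sample Size

The Vandermonde formula gives $\det H_\Phi=\prod_{\theta\ne\theta'}|e(\theta)-e(\theta')|$, with the product over ordered pairs in $\mathcal F$. For two different reduced denominators, the corresponding product is the absolute value of a resultant of cyclotomic polynomials. It is a nonzero integer, hence at least $1$.

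For a single denominator $q$, the product is the absolute cyclotomic discriminant. Its logarithm is
$$\varphi(q)\Big(\log q-\sum_{p\mid q}\frac{\log p}{p-1}\Big),$$
where $p$ runs over primes. We have $\sum_{q\le R}\varphi(q)\log(R/q)=O(R^2)$. The subtracted terms add up to at most $R^2\sum_p\log p/(p(p-1))=O(R^2)$. Hence $\log\det H_\Phi\ge\Phi\log R-O(R^2)$.

Hadamard's inequality gives $\det H_{2R^2}\le(2R^2)^\Phi$. By (1),
$$\sum_{n=\Phi}^{2R^2-1}\log L_n\le\alpha_0R^2\log R+O(R^2).$$
Let $\lambda_R(\alpha)=\log L_{\lfloor\alpha R^2\rfloor}/\log R$ if $\lfloor\alpha R^2\rfloor\ge\Phi$, and $\lambda_R(\alpha)=0$ otherwise. Then $\lambda_R\ge0$ and
$$\int_{\alpha_0}^2\lambda_R\le\alpha_0+o(1).\tag{8}$$
Fatou's lemma and (6) give $\int_{\alpha_0}^1\psi\le\alpha_0$. By monotonicity $\psi$ is finite on $(\alpha_0,\infty)$, and by convexity it is continuous there. The next two subsections prove the reverse inequality.

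### A.2 Admissible Functions from an Obstacle Problem

For real $u,v\in H^{1/2}(\mathbb R)$, let
$$\langle u,v\rangle=\frac1{2\pi^2}\iint\frac{(u(x)-u(y))(v(x)-v(y))}{(x-y)^2}\,dx\,dy,$$
$$J_\alpha(u)=\int u(\rho-\alpha)-\frac12\langle u,u\rangle .$$
For $v\in C_c^\infty$ we have $\langle u,v\rangle=\int u\Lambda v$. Positive parts satisfy
$$\langle z_+,z_+\rangle\le\langle z,z_+\rangle,\tag{9}$$
since $(a_+-b_+)^2\le(a-b)(a_+-b_+)$ for real $a,b$.

Fix $T$, and let $\mathcal H$ consist of the functions in $H^{1/2}$ that vanish outside $[-T,T]$. Restricting the double integral to $|y|>T$ gives $\int u^2\le C_T\langle u,u\rangle$ on $\mathcal H$. So $\mathcal H$ is a Hilbert space under $\langle\cdot,\cdot\rangle$, and $J_\alpha$ has a unique maximizer $u_\alpha$ on its nonnegative cone. The first-order condition is
$$\langle u_\alpha,v\rangle\ge\int v(\rho-\alpha)\quad\text{for }0\le v\in\mathcal H,\tag{10}$$
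with equality if $v\le Cu_\alpha$ for some $C$. In particular, $J_\alpha(u_\alpha)=\frac12\langle u_\alpha,u_\alpha\rangle$ and $u_1=0$.

Let $\alpha<\beta$. The function $v=(u_\beta-u_\alpha)_+$ is at most $u_\beta$, so (9) and (10) give
$$\langle v,v\rangle\le\langle u_\beta-u_\alpha,v\rangle\le(\alpha-\beta)\int v\le0 .$$
Hence $w=u_\alpha-u_\beta$ satisfies $0\le w\le u_\alpha$.

Now take any nonnegative $v\in C_c^\infty(\mathbb R)$ and $t>0$, and put $z=(v-tw)_+$. The function $v-z=\min(v,tw)$ lies in $\mathcal H$, between $0$ and $tu_\alpha$. By (10),
$$\langle w,v-z\rangle\le(\beta-\alpha)\int v .$$
By (9),
$$t\langle w,z\rangle\le\langle v,z\rangle-\langle z,z\rangle\le\tfrac14\langle v,v\rangle .$$
Letting $t\to\infty$ yields $\langle w,v\rangle\le(\beta-\alpha)\int v$.

It follows that the convolution of $w/(\beta-\alpha)$ with any smooth compactly supported probability density is admissible. Shrinking that density to a point and using (10), we obtain
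$$\frac{\pi^2}{12}(\beta-\alpha)\psi(\alpha)\ge\int w(\rho-\alpha)=\langle u_\alpha,u_\alpha-u_\beta\rangle\ge J_\alpha(u_\alpha)-J_\beta(u_\beta).$$
For $\alpha_0<\alpha<1$, summing over finer and finer partitions of $[\alpha,1]$ gives $\frac{\pi^2}{12}\int_\alpha^1\psi\ge J_\alpha(u_\alpha)$. Since $T$ is arbitrary and we may let $\alpha\downarrow\alpha_0$,
$$\int_{\alpha_0}^1\psi\ge\frac{12}{\pi^2}\,\sup\{J_{\alpha_0}(u):0\le u\in C_c^\infty(\mathbb R)\}.\tag{11}$$

### A.3 Evaluating the Energy

For real $b\in C_c^\infty(\mathbb R)$, put
$$u(x)=\int_{\log|x|}^\infty b(y)\,dy,\qquad \tilde b(s)=\int b(y)e^{sy}\,dy .$$
Then $u$ is even, smooth and compactly supported. Its Mellin transform is $\tilde b(s)/s$ for $\operatorname{Re}s>0$. For $\operatorname{Re}s>1$,
$$\int_0^\infty\rho(x)x^{-s}dx=\frac1{s+1}\sum_{m\ge1}\frac{\varphi(m)}{m^{s+1}}=\frac{\zeta(s)}{(s+1)\zeta(s+1)} .$$
Mellin inversion therefore gives
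$$\int u\rho=\frac1{\pi i}\int_{\operatorname{Re}s=2}\tilde b(s)M(s)\,ds,\qquad M(s)=\frac{\zeta(s)}{s(s+1)\zeta(s+1)} .$$

We use the classical facts that $\zeta$ has no zero with $\operatorname{Re}s\ge1$, and that $1/\zeta(s)=O(\log^7|\operatorname{Im}s|)$ there for large $|\operatorname{Im}s|$ [11, Ch. III]. So $M$ grows at most polynomially in $0\le\operatorname{Re}s\le2$, while $\tilde b$ decays rapidly. The only pole of $M$ in this strip is $s=1$, with residue $\alpha_0$. It contributes $2\alpha_0\tilde b(1)=\alpha_0\int u$. Moving the contour to the imaginary axis gives
$$\int u(\rho-\alpha_0)=\frac1\pi\int\tilde b(it)M(it)\,dt.\tag{12}$$

Put $\omega(t)=\tanh(\pi t/2)/t$. In logarithmic coordinates,
$$\langle u,u\rangle=\frac1{\pi^2}\iint\big(u(e^{y+h})-u(e^y)\big)^2\frac{\cosh h}{\sinh^2h}\,dy\,dh=\frac1{\pi^2}\int|\tilde b(it)|^2\omega(t)\,dt.\tag{13}$$
The second equality uses Plancherel's theorem and
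$$\int_{\mathbb R}(1-\cos th)\frac{\cosh h}{\sinh^2h}\,dh=t\int_{\mathbb R}\frac{\sin th}{\sinh h}\,dh=\pi t\tanh\frac{\pi t}2 .$$

The functional equation $\zeta(s)=2^s\pi^{s-1}\sin(\pi s/2)\Gamma(1-s)\zeta(1-s)$, together with $|\Gamma(1-it)|^2=\pi t/\sinh\pi t$, gives
$$|M(it)|^2=\frac{\omega(t)}{2\pi(1+t^2)} .$$
Thus $\frac12\int|M(it)|^2\omega(t)^{-1}dt=\frac14$. Completing the square in (12) and (13),
$$J_{\alpha_0}(u)=\frac14-\frac1{2\pi^2}\int\Big|\tilde b(it)-\frac{\pi\overline{M(it)}}{\omega(t)}\Big|^2\omega(t)\,dt.\tag{14}$$
The functions $\tilde b(it)$ are dense among the $f\in L^2(dt)$ with $f(-t)=\overline{f(t)}$. Since $\omega$ is positive, continuous and bounded, the same holds in $L^2(\omega\,dt)$. So (14) can be made arbitrarily close to $1/4$.

It remains to make $u$ nonnegative. Let $\chi$ be a smooth probability density supported in $[1,2]$, and add $\|u\|_\infty\chi(y/A)/A$ to $b$. This adds to $u$ a nonnegative function that equals $\|u\|_\infty$ for $|x|\le e^A$. The new $u$ is therefore nonnegative for large $A$. The change in $b$ tends to zero in $L^2$ as $A\to\infty$, so the change in (14) tends to zero.

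By (11), $\int_{\alpha_0}^1\psi\ge3/\pi^2$. Together with Section A.1, this proves (ii).

### A.4 Convergence of the Exponent

By (6) and dominated convergence, $\int_{\alpha_0}^2(\psi-\lambda_R)_+\to0$. By (8) and (ii), $\int_{\alpha_0}^2(\lambda_R-\psi)\le o(1)$. Hence $\lambda_R\to\psi$ in $L^1(\alpha_0,2)$.

By (1), $\lambda_R$ is nonincreasing on each compact subinterval once $R$ is large. Monotone functions that converge in $L^1$ to a continuous limit converge locally uniformly in the interior. This proves (i) for $\alpha<2$, and (2) covers $\alpha\ge2$.

### A.5 Behavior at the Threshold

Let $\delta=1-\alpha>0$. Let $f_1(y)=y^{1/2}(1-y)^{1/2}$ and $f_2(y)=y^{1/2}(1-y)^{3/2}$ on $[0,1]$, both extended by zero. Their integrals are $\pi/8$ and $\pi/16$. They are the imaginary parts on $\mathbb R$ of
$$W_1(z)=z^{1/2}(z-1)^{1/2}-z+\tfrac12,\qquad W_2(z)=z^2-\tfrac32z+\tfrac38-z^{1/2}(z-1)^{3/2}.$$
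Both functions are analytic in the upper half-plane, continuous up to its boundary, and $O(1/z)$ at infinity. The operator $\pi\Lambda$ is the outward normal derivative of the harmonic extension, so $\pi\Lambda f_i=-\operatorname{Re}W_i'$ as distributions. These are locally integrable functions, and differentiation gives:

- $\pi\Lambda f_1=1$ on $(0,1)$, and $\pi\Lambda f_1\le0$ outside $[0,1]$;
- $\pi\Lambda f_2(y)\ge\frac32-2y$ for all $y>0$.

*Lower bound.* For $\ell>0$, the mollifications of
$$\pi\ell\Big[f_1\Big(\frac{x-1}\ell\Big)+f_1\Big(\frac{-x-1}\ell\Big)\Big]$$
are admissible. Since $\rho(x)-\alpha\ge\delta-2(x-1)$ for $x\ge1$, they give $\psi(\alpha)\ge3\ell^2(\delta-\ell)$. The choice $\ell=2\delta/3$ yields $\psi(\alpha)\ge\frac49\delta^3$.

*Upper bound.* Fix $0<\eta<1/2$. Let $f(y)=\int f_2(y+h)\chi(h)\,dh$, where $\chi$ is a smooth probability density supported in $(0,\eta)$. Then $|\Lambda f(y)|\le C_\eta/(1+y^2)$ everywhere, and $\pi\Lambda f(y)\ge\frac32-2\eta-2y$ for $y\ge0$. Put
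$$\ell=\frac{\delta}{3/2-3\eta},\qquad u(x)=\pi\ell^2\Big[f\Big(\frac{x-1}\ell\Big)+f\Big(\frac{-x-1}\ell\Big)\Big].$$

We claim that $\Lambda u\ge\rho-\alpha$ for small $\delta$. By symmetry, take $x\ge0$. On $[1,1+\ell^{2/3}]$,
$$\Lambda u(x)\ge\delta+\eta\ell-2(x-1)-O_\eta(\ell^3),\qquad\rho(x)-\alpha=\delta-2(x-1)+O(\ell^{4/3}).$$
Elsewhere $\Lambda u\ge-C_\eta\ell$, while $\rho-\alpha\le\delta-\ell^{2/3}$. This proves the claim.

Hence every admissible $G$ satisfies
$$\int G(\rho-\alpha)\le\int G\,\Lambda u=\int u\,\Lambda G\le\int u=\frac{\pi^2\ell^3}8 .$$
So $\psi(\alpha)\le\frac32\ell^3$. Letting $\delta\to0$ and then $\eta\to0$ gives $\limsup\psi(\alpha)/\delta^3\le\frac49$, which proves (iii). ∎
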